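\documentclass[11pt, reqno, oneside]{amsart}
\usepackage{enumerate, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\ev}{\mathrm{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The degrees of freedom of cluster-robust inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I prove an explicit bound on the null distribution of every $t$ statistic formed from a linear estimator and a nonnegative quadratic variance estimator. The bound holds in any regression design with independent normal clusters, whatever their covariance matrices, and extends to a fixed number of large clusters with asymptotically normal scores. It depends only on how large the statistic can be when the errors vanish in all but $j$ clusters, and it contains the Bakirov-Sz\'ekely and Ibragimov-M\"uller inequalities at two-sided levels up to $.083$. I use it to show that a design has $d-1$ degrees of freedom, where $d$ is the smallest number of clusters whose deletion leaves the parameter unidentified. That is, for a fixed design with $d\geq 2$ and any fixed nonsingular error covariance, the best uniformly valid $1-\alpha$ confidence interval has length of exact order $\alpha^{-1/(d-1)}$ as $\alpha\to0$. If the errors are only assumed to be symmetric, a two-sided level-$\alpha$ test that detects all large effects exists if and only if $\alpha\geq 2^{1-d}$.
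\end{abstract}

\maketitle

\section{Introduction}
A researcher who computes a cluster-robust $t$ statistic has to decide what to compare it to. Normal critical values are unreliable when there are few clusters, when few of them are treated, or when they differ in size and variability. The usual response is to take critical values from a Student distribution with a reduced number of degrees of freedom. This raises two questions. Which critical value is guaranteed to control size in the design at hand, no matter how heterogeneous the clusters are? And how many degrees of freedom could the best procedure extract from that design? In this paper, I answer both questions for linear regression with independent normal clusters and unrestricted covariance within clusters. This model is also the usual limit when a fixed number of clusters grow large.

The answer to the first question comes from a thought experiment. Set the errors to zero in all but $j$ clusters and choose the remaining errors to make the squared $t$ statistic as large as possible. Call the result $\kappa_j$. It can be computed from the regressors alone. The main result, Theorem~\ref{t:main}, converts the numbers $\kappa_1,\kappa_2,\dots$ into a bound on the rejection probability that holds for all covariance matrices. In particular, suppose
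\[ \kappa_j\leq \frac{j\nu}{\nu+1-j},\qquad 1\leq j\leq\nu, \]
for an integer $\nu$. Then Student critical values with $\nu$ degrees of freedom are valid at all two-sided levels up to $.083$. The right-hand side is the value of $\kappa_j$ for the one-sample $t$ statistic with $\nu+1$ observations. A statistic that is no larger than Student's in the thought experiment therefore has no heavier tails.

The answer to the second question is $d-1$, where $d$ is the smallest number of clusters that have to be deleted before the parameter is no longer identified. No valid confidence set, however it uses the micro data, has length of smaller order than $\alpha^{-1/(d-1)}$ as $\alpha\to 0$. This is true even if the errors happen to be iid. For $d\geq2$, I construct an interval that is valid in finite samples and attains this order. At conventional levels and under a low-leverage condition, it is asymptotically no longer than the normal interval with known variance. The same number $d$ determines the smallest usable significance level when normality is weakened to symmetry.

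My starting point is Hagemann (2019a), who separates effects identified within clusters from effects identified across clusters and develops a placebo test for the latter. That test can reject at the 5\% level with three treated and three untreated clusters, but its validity with a fixed number of clusters is proved for identically distributed cluster-level limits. Hagemann (2019b) allows for unequal variances by lowering the nominal level numerically. Canay, Romano, and Shaikh (2017) allow for heterogeneous symmetric limits after merging clusters into groups that each identify the effect. The number $d$ measures what identification across clusters costs in any design. It equals the number of clusters if each of them identifies the effect, and the size of the smaller arm if treatment is assigned to entire clusters.

The closest earlier inequalities concern special designs or give one degree of freedom. Bakirov and Sz\'ekely (2006) treat the one-sample statistic, and Ibragimov and M\"uller (2010) build cluster-robust inference on their result. Extending Bakirov (1998), Ibragimov and M\"uller (2016) treat the two-sample statistic with up to 50 clusters per arm by a partly numerical argument. Hansen (2024) shows that the jackknife $t$ statistic obeys a Cauchy bound in general regressions, which corresponds to using only $\kappa_1\leq 1$. P\"otscher and Preinerstorfer (2025) give conditions under which heteroskedasticity-robust statistics have a finite size-controlling critical value and search for it numerically over the variances. Like Bakirov and Sz\'ekely, I express the rejection probability as an integral involving a characteristic polynomial. The new step is a lower bound on every coefficient of that polynomial, which avoids searching for least favorable variances. It starts from an observation also used by Blekherman, Dey, Shu, and Sun (2022): positivity of small principal submatrices restricts the spectrum of a matrix.

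Other corrections rest on a working model for the covariance or on homogeneity across clusters. See Bell and McCaffrey (2002), Donald and Lang (2007), Bester, Conley, and Hansen (2011), Imbens and Koles\'ar (2016), Carter, Schnepel, and Steigerwald (2017), and Canay, Santos, and Shaikh (2021). My lower bound is related to Kojevnikov and Song (2023), who use small common shocks to show that one large cluster is not enough for inference on a mean and also show that two are.

Section~\ref{s:alg} defines the critical value. Section~\ref{s:theory} states the results on size, length, and symmetric errors. Section~\ref{s:examples} applies them to specific designs, and Section~\ref{s:conc} concludes. Lemmas and proofs are in the appendix.

Throughout, $|\cdot|$ is Euclidean norm, $x_+=\max\{x,0\}$, and $A\succeq B$ means that $A-B$ is positive semidefinite. The symbol $\mathsf{t}_\nu$ denotes a Student variable with real $\nu>0$ degrees of freedom. The two-sided Student and normal critical values at level $\alpha\in(0,1)$ are $t_{\nu,\alpha}$ and $z_\alpha$.

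\section{Critical values when the number of clusters is small}\label{s:alg}
This section describes the model and the test. There are $q$ clusters, and the vector of outcomes in cluster $k$ satisfies
\begin{equation}\label{eq:model}
Y_k = X_k\theta + U_k,\qquad 1\leq k\leq q.
\end{equation}
Stack the clusters as $Y=X\theta+U$. The matrix $X$ is nonrandom with full column rank $p$. The parameter of interest is $\beta=\ell'\theta$ for a given $\ell\neq0$, and the hypothesis is $H_0\colon\beta=0$.

Say that a stacked vector $u=(u_1',\dots,u_q')'$ is \emph{$j$-sparse} if at most $j$ of its blocks $u_k$ are nonzero. Define
\begin{equation}\label{eq:d}
d=\min\{j : X\delta\text{ is $j$-sparse for some $\delta$ with }\ell'\delta=1\}.
\end{equation}
A set of clusters fails to identify $\beta$ exactly when some $\delta$ with $\ell'\delta=1$ has $X_k\delta=0$ throughout that set. Hence $d$ is the smallest number of clusters whose deletion leaves $\beta$ unidentified.

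\begin{example}[Cluster-level treatment]\label{ex:two}
Let $Y_{i,k}=\theta_0+\beta D_k+\eta_k'W_{i,k}+U_{i,k}$ with $q_1$ treated and $q_0$ untreated clusters, as in Hagemann (2019a). Suppose the constant and the covariates $W_{i,k}$ are linearly independent within each cluster. Then $\beta$ is identified as long as one cluster from each arm remains, so $d=\min\{q_1,q_0\}$. \hfill$\square$
\end{example}

\begin{example}[Staggered adoption]\label{ex:did}
Let $Y_{t,k}=\zeta_k+\lambda_t+\beta D_{t,k}+U_{t,k}$ in a balanced panel with $\lambda_1=0$. Identification requires two clusters whose treatment paths differ by more than a constant. Hence $d$ is $q$ minus the size of the largest group of clusters whose paths agree up to constants. If five states adopt a policy at five different dates after the first period and forty states never do, then $d=5$. \hfill$\square$
\end{example}

Consider an estimator $\hat\beta=a'Y$ with $X'a=\ell$ and a variance estimator $\hat V=Y'BY$ with $B\succeq0$ and $BX=0$. This covers ordinary and weighted least squares with classical, cluster-robust, or Bell-McCaffrey standard errors. It also covers the jackknife when the leave-one-cluster-out estimates exist. In each case,
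\[ \hat\beta-\beta=a'U\qquad\text{and}\qquad \hat V=U'BU. \]
For $j\geq1$, define
\begin{equation}\label{eq:kappa}
\kappa_j=\inf\{\kappa\geq0 : (a'u)^2\leq\kappa\, u'Bu\text{ for all $j$-sparse }u\},
\end{equation}
where $\inf\emptyset=\infty$. Then $0<\kappa_1\leq\kappa_2\leq\cdots$. For $t>0$, let
\begin{equation}\label{eq:psi}
\Psi(t)=\sup_{s\geq1}\ \frac2\pi\int_0^{\pi/2}\Biggl(1+\sum_{j\geq1}\frac{1}{\sin^{2j}\vartheta}\prod_{i=1}^j\Bigl(1-s+\frac{st^2}{\kappa_i}\Bigr)_+\Biggr)^{-1/2}d\vartheta,
\end{equation}
with $1/\infty=0$. The terms of the sum vanish from the first infinite $\kappa_j$ onward. The function $\Psi$ is nonincreasing in $t$ and nondecreasing in each $\kappa_j$.

\begin{algorithm}\label{al:test}\leavevmode
\begin{enumerate}[(i)]
\item Compute the numbers $\kappa_j$ in \eqref{eq:kappa}.
\item Compute $c_\alpha=c_\alpha(a,B)=\inf\{t>0:\Psi(t)\leq\alpha\}$.
\item Report the interval $\hat\beta\pm c_\alpha\hat V^{1/2}$, taken to be $\mathbb{R}$ if $c_\alpha=\infty$. Reject $H_0$ if the interval excludes zero.
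\end{enumerate}
\end{algorithm}

\begin{remarks}
(i)~For a set $S$ of clusters, let $a_S$ and $B_S$ be the corresponding subvector and principal submatrix. For $j\leq q$, $\kappa_j$ is the maximum of $a_S'B_S^{-}a_S$ over sets of size $j$, where the value is $\infty$ if $a_S$ is outside the range of $B_S$.

(ii)~Replacing the $\kappa_j$ by upper bounds can only increase $c_\alpha$. If $q$ is large, one can therefore stop at any convenient $j$ and set the remaining values to $\infty$.

(iii)~By symmetry, $c_{2\alpha}$ is a critical value for a one-sided test at level $\alpha<1/2$. \hfill$\square$
\end{remarks}

\section{Assumptions and general results}\label{s:theory}
This section first shows that Algorithm~\ref{al:test} controls size. It then determines the degrees of freedom of a statistic and of a design. The last result drops normality.

\begin{assumption}\label{as:normal}
The vectors $U_1,\dots,U_q$ are independent and $U_k\sim\mathrm{N}(0,\Sigma_k)$, where the $\Sigma_k\succeq0$ are arbitrary. Write $\Sigma=\diag(\Sigma_1,\dots,\Sigma_q)$.
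\end{assumption}

\begin{theorem}\label{t:main}
Suppose Assumption~\ref{as:normal} holds. For every $a\neq0$, $B\succeq0$, and $t>0$,
\[ P\bigl((a'U)^2>t^2\,U'BU\bigr)\leq\Psi(t). \]
Consequently, the interval in Algorithm~\ref{al:test} covers $\beta$ with probability at least $1-\alpha$ for all $\theta$ and $\Sigma$.
\end{theorem}

The bound does not involve $\Sigma$, so it also holds if $\Sigma$ is random and the assumption is satisfied conditionally. Heavy-tailed scale mixtures of normals are therefore included. The following consequence requires no numerical integration.

\begin{corollary}\label{c:student}
Suppose that, for some real $\nu\geq1$ and $\rho>0$,
\begin{equation}\label{eq:student}
\kappa_j\leq\rho\,\frac{j\nu}{\nu+1-j}\qquad\text{for all integers }1\leq j<\nu+1.
\end{equation}
Then $\Psi(\rho^{1/2}t)\leq P(|\mathsf{t}_\nu|>t)$ in each of the following cases:
\begin{enumerate}[\upshape (i)]
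\item $\nu$ is an integer and $t\geq\nu$;
\item $\nu>1$ and $t\geq(3+4/(\nu-1))^{1/2}$.
\end{enumerate}
In particular, $c_\alpha\leq\rho^{1/2}t_{\nu,\alpha}$ if $\alpha\leq.083$ and either $\nu\in\{1,2\}$ or $\nu\geq3$.
\end{corollary}

With large clusters, normality is needed only in the limit. In the next statement, the blocks of $Z_n$ are typically cluster-level estimates or scores, and the estimator can be nonlinear.

\begin{corollary}\label{c:large}
Let $q$ be fixed. Suppose that, for some sequence $r_n>0$,
\[ r_n(\hat\beta-\beta)=a_n'Z_n+o_P(1)\qquad\text{and}\qquad r_n^2\hat V=Z_n'B_nZ_n+o_P(1). \]
Suppose $Z_n$ converges in distribution to a vector $Z$ that satisfies Assumption~\ref{as:normal} with nonsingular $\Sigma$. Suppose also that $B_n\succeq0$ and that $(a_n,B_n)$ converges in probability to a constant $(a,B)$, where $B\neq0$ and $a$ is outside the range of $B$. Then
\[ \limsup_{n\to\infty}P\bigl(|\hat\beta-\beta|>c_\alpha(a_n,B_n)\hat V^{1/2}\bigr)\leq\alpha. \]
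\end{corollary}

Example~\ref{ex:two2} shows that $\Psi$ can be the exact worst-case rejection probability. It need not be exact in a given design, but it always decays at the correct rate. Recall that $P(|\mathsf{t}_\nu|>t)$ is of order $t^{-\nu}$.

\begin{theorem}\label{t:tail}
Suppose Assumption~\ref{as:normal} holds, $X'a=\ell$, $B\succeq 0$, and $BX=0$. Let $\nu$ be the number of finite $\kappa_j$. Then $\nu\leq d-1$, and
\begin{enumerate}[\upshape (i)]
\item if $\nu=0$, then $\sup_\Sigma P(|\hat\beta-\beta|>t\hat V^{1/2})=1$ for all $t>0$;
\item if $\nu\geq1$, there is a $C=C(a,B)>0$ such that, for all $t\geq\kappa_\nu^{1/2}$,
\[ \frac{C}{t^\nu}\leq\sup_\Sigma P\bigl(|\hat\beta-\beta|>t\hat V^{1/2}\bigr)\leq\Psi(t)\leq\frac{(\kappa_1\cdots\kappa_\nu)^{1/2}}{t^\nu}. \]
\end{enumerate}
\end{theorem}

No statistic of this form has more than $d-1$ degrees of freedom. The next result extends this limit to arbitrary procedures, including bootstrap and permutation tests. Fix a $\delta$ that attains the minimum in \eqref{eq:d} and write $\mathcal{I}=\delta'X'\Sigma^{-1}X\delta$. The length of a set is its Lebesgue measure.

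\begin{theorem}\label{t:lower}
Suppose Assumption~\ref{as:normal} holds and fix any nonsingular $\Sigma$.
\begin{enumerate}[\upshape (i)]
\item Let $\varphi$ be a test of $H_0$ that has level $\alpha$ for all nonsingular block-diagonal covariance matrices. If $\ell'\theta=0$ and $\sigma>0$, then
\[ \int \ev_{\theta+\beta\delta,\Sigma}\,\varphi\;\frac{e^{-\beta^2/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma}\,d\beta\leq\alpha(1+\sigma^2\mathcal{I})^{(d-1)/2}. \]
\item Let $\mathcal{C}$ be a measurable confidence set for $\beta$ with coverage at least $1-\alpha>1/2$ for all $\theta$ and all such covariance matrices. If $d\geq2$, then
\[ \sup_\theta\ev_{\theta,\Sigma}\operatorname{length}(\mathcal{C})\geq\Bigl(\frac{\pi}{2\mathcal{I}}\Bigr)^{1/2}\bigl((2\alpha)^{-2/(d-1)}-1\bigr)^{1/2}. \]
If $d=1$, the left-hand side is infinite.
\end{enumerate}
\end{theorem}

I now construct an interval that attains this order. Let $\hat\beta$ be the least squares estimator with residuals $\hat U_k$, and put $\Gamma=X'X$. Let $h$ be the largest eigenvalue of any of the leverage matrices $X_k\Gamma^{-1}X_k'$. Define
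\begin{equation}\label{eq:vstar}
\hat V_*=\sum_{k=1}^q(\ell'\Gamma^{-1}X_k'\hat U_k)^2+h\,\ell'\Gamma^{-1}\ell\sum_{k=1}^q\hat U_k'X_k\Gamma^{-1}X_k'\hat U_k.
\end{equation}
The first sum is the usual cluster-robust variance estimator. The second registers disagreement between clusters about any component of $\theta$.

\begin{theorem}\label{t:upper}
Suppose Assumption~\ref{as:normal} holds and $d\geq2$. Let $\mathcal{C}_*$ be the interval from Algorithm~\ref{al:test} with $\hat V=\hat V_*$.
\begin{enumerate}[\upshape (i)]
\item We have $\kappa_{d-1}<\infty$ and
\[ \ev\operatorname{length}(\mathcal{C}_*)\leq2(\kappa_{d-1}\ev\hat V_*)^{1/2}\alpha^{-1/(d-1)}, \]
where $\ev\hat V_*$ does not depend on $\theta$.
\item Let $\alpha\leq.083$. Consider any sequence of designs and covariance matrices with $\var\hat\beta>0$ and
\[ \epsilon:=h\,\ell'\Gamma^{-1}\ell\,\trace(\Gamma^{-1}X'\Sigma X)/\var\hat\beta\to0. \]
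Then $\limsup\ev\operatorname{length}(\mathcal{C}_*)/(\var\hat\beta)^{1/2}\leq2z_\alpha$.
\end{enumerate}
\end{theorem}

\begin{remarks}
(i)~For a fixed design and nonsingular $\Sigma$, Theorems~\ref{t:lower} and \ref{t:upper} show that the smallest attainable value of $\sup_\theta\ev\operatorname{length}(\mathcal{C})$ is of exact order $\alpha^{-1/(d-1)}$ as $\alpha\to0$. This is the sense in which the design has $d-1$ degrees of freedom. I do not claim that $\mathcal{C}_*$ attains the best constant.

(ii)~With iid errors, $\epsilon=ph$. The condition $\epsilon\to0$ concerns only length; coverage holds without it. Regressors with cluster-specific coefficients should be partialled out first. Doing so preserves Assumption~\ref{as:normal} and leaves $d$ unchanged. \hfill$\square$
\end{remarks}

Sign-change tests require only symmetric errors. Under that weaker assumption, $d$ determines which significance levels can be used at all.

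\begin{theorem}\label{t:sym}
Replace Assumption~\ref{as:normal} by the condition that the $U_k$ are independent and that $U_k$ and $-U_k$ have the same distribution.
\begin{enumerate}[\upshape (i)]
\item If $j\leq q$ and $\kappa_j<\infty$, then $P((a'U)^2>q^2\kappa_j\,U'BU)\leq2^{-j}$.
\item A test of $H_0$ that has level $\alpha$ for all such errors has power at most $2^d\alpha$.
\item There is a level-$\alpha$ test whose power tends to one as $|\beta|\to\infty$, for each fixed error distribution, if and only if $\alpha\geq2^{1-d}$.
\end{enumerate}
\end{theorem}

With three treated and three untreated clusters, no 5\% test that is valid for all symmetric errors has power above $.4$. Hagemann (2019a) observes that the one-sided 5\% sign-change test needs five clusters per arm. Part (ii) shows that every test valid under the same assumption needs that many before its power can approach one.

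\section{Examples}\label{s:examples}
This section evaluates or bounds the $\kappa_j$ in four situations. One rule is used twice. Suppose that $a'u=L_1+L_0$ and $u'Bu=V_1+V_0$, where $(L_1,V_1)$ and $(L_0,V_0)$ depend on disjoint sets of clusters. If both pairs satisfy \eqref{eq:student}, then so does their sum. Indeed, if $u$ has $j_1$ and $j_0$ nonzero blocks in the two sets and $j=j_1+j_0<\nu+1$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:add}
(a'u)^2\leq\rho\Bigl(\frac{j_1\nu}{\nu+1-j_1}+\frac{j_0\nu}{\nu+1-j_0}\Bigr)u'Bu\leq\rho\,\frac{j\nu}{\nu+1-j}\,u'Bu.
\end{equation}

\begin{example}[Cluster-level treatment, continued]\label{ex:two2}
Suppose each cluster is summarized by a scalar estimate. If $u\in\mathbb{R}^m$ is $j$-sparse, then $(\sum_k u_k)^2\leq j\sum_k u_k^2$, with equality for $j$ equal entries. The one-sample $t$ statistic therefore has $\kappa_j=j(m-1)/(m-j)$ for $j<m$. The right-hand side of \eqref{eq:student} is nonincreasing in $\nu$. By \eqref{eq:add}, the two-sample statistic with unpooled variances satisfies \eqref{eq:student} with $\rho=1$ and $\nu=\min\{q_1,q_0\}-1$, provided $q_1,q_0\geq2$. For $\alpha\leq.083$, Corollary~\ref{c:student} thus recovers the Bakirov-Sz\'ekely and Ibragimov-M\"uller inequalities, with no upper limit on the number of clusters. Equality holds when the smaller arm has equal variances and the other arm has variances zero. \hfill$\square$
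\end{example}

\begin{example}[Unequal cluster sizes]\label{ex:jack}
Regress the micro data on a constant and a cluster-level treatment dummy, with at least two clusters per arm. Use the jackknife $\hat V=\sum_k(\hat\beta-\hat\beta_{-k})^2$, where $\hat\beta_{-k}$ omits cluster $k$. Let $w_k$ be the share of cluster $k$ among the observations in its arm, so that $h=\max_kw_k$. I claim that \eqref{eq:student} holds with $\rho=1$ and
\[ \nu=\max\Bigl\{1,\frac{1-h}{2h}\Bigr\}. \]

Write the error in the mean of one arm as $L=\sum_kv_k$, where $v_k$ is the contribution of cluster $k$. Deleting that cluster lowers the mean by $e_k=(v_k-w_kL)/(1-w_k)$. Suppose the $v_k$ vanish outside a set $S$ of size $j<\nu+1$, and let $w_S=\sum_{k\in S}w_k$. Then
\[ (1-w_S)L=\sum_{k\in S}(1-w_k)e_k. \]
For $j=1$, this gives $L^2\leq\sum_ke_k^2$. For $j\geq2$, we have $\nu=(1-h)/(2h)$ and
\[ \Bigl(\frac{1-w_S}{1-w_k}\Bigr)^2\geq\Bigl(1-\frac{j-1}{2\nu}\Bigr)^2\geq\frac{\nu+1-j}{\nu},\qquad k\in S. \]
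The claim follows from the Cauchy-Schwarz inequality and \eqref{eq:add}. For instance, if no cluster holds more than one eleventh of its arm, then $t_{5,.05}\approx2.57$ is a valid critical value. The Cauchy bound requires $12.71$. \hfill$\square$
\end{example}

\begin{example}[Cluster-level covariates]\label{ex:dose}
Regress $q$ scalar cluster-level estimates on $p<q$ cluster-level regressors and use the classical standard error, as in Donald and Lang (2007). Let $a_{-S}$ be the least squares weights after deleting a set $S$ of $j<d$ clusters, padded with zeros. The vector $a-a_{-S}$ is orthogonal to the columns of $X$ and has squared length $|a_{-S}|^2-|a|^2$. If $u$ vanishes outside $S$, then $a'u=(a-a_{-S})'u$, and here $u$ can be replaced by its residual. Hence
\[ \kappa_j\leq(q-p)\max_{S}\bigl(|a_{-S}|^2/|a|^2-1\bigr), \]
where the maximum is over sets of size $j$. A valid critical value can thus be computed from the increase in homoskedastic variance caused by deleting clusters. For the slope in a regression on a constant and five equally spaced doses, $d=4$ and the bounds on $\kappa_1,\kappa_2,\kappa_3$ are $3$, $12$, and $57$. Corollary~\ref{c:student} with $\nu=2$ and $\rho=3$ already gives $c_{.05}\leq7.46$, whereas $\kappa_1$ alone gives about $22$. \hfill$\square$
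\end{example}

\begin{example}[Staggered adoption, continued]\label{ex:did2}
A natural statistic can have far fewer degrees of freedom than its design. For each of the five adopters in Example~\ref{ex:did}, let $\Delta_k'y$ be the average of a series $y$ after the $k$-th adoption minus its average before. Let $\hat\beta$ be the mean of the estimates $\hat\beta_k=\Delta_k'(Y_k-\bar Y_0)$, where $\bar Y_0$ averages the forty controls. Let $\hat V$ be one fifth of the sample variance of the $\hat\beta_k$ plus one fortieth of the sample variance of $\bar\Delta'Y_l$ across controls $l$, where $\bar\Delta$ averages the $\Delta_k$.

The $\Delta_k$ are linearly independent. We can therefore choose errors for the first adopter and one control $l$ such that $\Delta_1'u_1=1$ and $\Delta_k'u_l/40=1\{k=1\}-1/5$ for all $k$. With all other errors zero, every $\hat\beta_k-\beta$ equals $1/5$ and $\bar\Delta'u_l=0$. Thus $\hat V=0$ and $\kappa_2=\infty$. By Theorem~\ref{t:tail}, this statistic has at most one degree of freedom. The statistic based on \eqref{eq:vstar} has four. \hfill$\square$
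\end{example}

\section{Conclusion}\label{s:conc}
With independent normal clusters, the tails of a cluster-robust $t$ statistic can be bounded from the values it takes when only a few clusters have nonzero errors. This gives critical values that need no model for the covariance matrices. The number of clusters that must be deleted to lose identification determines how fast the best confidence interval grows with the confidence level. It also determines the smallest usable level under symmetric errors. The shortest interval at a fixed level in a general design remains unknown.

\appendix

\section{Technical results}
The first lemma is the main step of the paper.

\begin{lemma}\label{l:coef}
Let $G\succeq0$ be $N\times N$, $b\in\mathbb{R}^N$, and $\tau_1\geq\tau_2\geq\dots\geq0$. Suppose that for each $j\leq N$, every $j\times j$ principal submatrix of $G-\tau_jbb'$ is positive semidefinite. Suppose $M=G-bb'$ has smallest eigenvalue $-1$. Then its other eigenvalues $\mu_1,\dots,\mu_{N-1}$ are nonnegative. Moreover, there is an $s\geq1$ such that the coefficients of $m(x)=\prod_i(1+\mu_ix)=\sum_{j\geq0}m_jx^j$ satisfy
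\[ m_j\geq(1-s+s\tau_j)_+\,m_{j-1}\qquad\text{for all }j\geq1. \]
\end{lemma}

I also use the formula of Craig (1991): if $\xi\sim\mathrm{N}(0,1)$ and $y\geq0$, then
\begin{equation}\label{eq:craig}
P(\xi^2>y)=\frac2\pi\int_0^{\pi/2}\exp\Bigl(-\frac{y}{2\sin^2\vartheta}\Bigr)d\vartheta.
\end{equation}
Averaging over $y=t^2\chi^2_\nu/\nu$ gives
\begin{equation}\label{eq:craigt}
P(|\mathsf{t}_\nu|>t)=\frac2\pi\int_0^{\pi/2}\Bigl(1+\frac{t^2}{\n\nu\sin^2\vartheta}\Bigr)^{-\nu/2}d\vartheta.
\end{equation}
Bakirov and Sz\'ekely (2006) compare the following probabilities at integer $k$. I need the comparison for real $k$.

\begin{lemma}\label{l:mono}
For $k>R>2$, let
\[ f(k)=\frac2\pi\int_0^{\pi/2}\Bigl(1+\frac{R}{(k-R)\sin^2\vartheta}\Bigr)^{-(k-1)/2}d\vartheta. \]
Then $f'(k)\geq0$ whenever $R\geq3-2/k$.
\end{lemma}

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{l:coef}]
The quadratic form of $M$ is nonnegative on the hyperplane orthogonal to $b$, so $M$ has only one negative eigenvalue. Let $v_0,\dots,v_{N-1}$ be orthonormal eigenvectors for $-1,\mu_1,\dots,\mu_{N-1}$ and put $b_i=v_i'b$. The vector $b_iv_0-b_0v_i$ is orthogonal to $b$, which gives $b_i^2\leq\mu_ib_0^2$ for $i\geq1$. In particular, $b_i=0$ if $\mu_i=0$.

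Let $\mu_1,\dots,\mu_r$ be the positive eigenvalues, where $0\leq r\leq N-1$, and define
\[ \omega=b_0^2-\sum_{i=1}^rb_i^2/\mu_i. \]
The restriction of $G=M+bb'$ to the span of $v_0,\dots,v_r$ has determinant $\mu_1\cdots\mu_r(\omega-1)$. Because $G\succeq0$, we have $\omega\geq1$.

Write $m^{(i)}(x)=m(x)/(1+\mu_ix)=\sum_jm^{(i)}_jx^j$. For real $y$, the determinant formula for a rank-one update gives
\[ \det\bigl(I+x(M+ybb')\bigr)=(1-x)m(x)+yx\Bigl\{b_0^2m(x)+(1-x)\sum_{i=1}^rb_i^2m^{(i)}(x)\Bigr\}. \]
Since $1-x=(1+1/\mu_i)-(1+\mu_ix)/\mu_i$, the expression in braces equals
\[ \omega\,m(x)+\sum_{i=1}^rb_i^2(1+1/\mu_i)\,m^{(i)}(x). \]
Take $y=1-\tau_j$. The coefficient of $x^j$ in the determinant is then the sum of the $j\times j$ principal minors of $G-\tau_jbb'$, which is nonnegative. For $1\leq j\leq r+1$ we have $m_{j-1}>0$, and this inequality reads
\begin{equation}\label{eq:ratio}
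\frac{m_j}{m_{j-1}}\geq1+s_j(\tau_j-1),\qquad s_j=\omega+\sum_{i=1}^rb_i^2\Bigl(1+\frac1{\mu_i}\Bigr)\frac{m^{(i)}_{j-1}}{m_{j-1}}\geq1.
\end{equation}

The $s_j$ are nonincreasing. To see this, use $m_j=m_j^{(i)}+\mu_im^{(i)}_{j-1}$, with $m^{(i)}_{-1}=0$, to write
\[ m^{(i)}_{j-1}m_j-m^{(i)}_jm_{j-1}=\mu_i\bigl((m^{(i)}_{j-1})^2-m^{(i)}_jm^{(i)}_{j-2}\bigr),\qquad 1\leq j\leq r. \]
The right-hand side is nonnegative by Newton's inequalities.

Because $m_{r+1}=0$, \eqref{eq:ratio} forces $\tau_{r+1}<1$. Let $J\leq r+1$ be the first index with $\tau_J<1$ and put $s=s_J$. If $j<J$, then $s_j\geq s$ and $\tau_j\geq1$. If $J\leq j\leq r+1$, then $s_j\leq s$ and $\tau_j<1$. In both cases $s_j(\tau_j-1)\geq s(\tau_j-1)$. Together with \eqref{eq:ratio} and $m_j\geq0$, this proves the claim for $j\leq r+1$. For larger $j$, both sides are zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:mono}]
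Put $\mu=R/(k-R)$, $x=1/\sin^2\vartheta$, and $z=1/(1+\mu x)$. Then
\[ f(k)=\frac1\pi\int_1^\infty\frac{z^{(k-1)/2}}{x\sqrt{x-1}}\,dx. \]
Differentiate under the integral, using $d\mu/dk=-\mu/(k-R)$ and $(1-z)/x=\mu z$, to obtain
\[ f'(k)=\frac{\mu}{2\pi}\int_1^\infty\Bigl(\frac{k-1}{k-R}-\frac{\log(1/z)}{1-z}\Bigr)\frac{z^{(k+1)/2}}{\sqrt{x-1}}\,dx. \]
Let $\eta=1-R/k=1/(1+\mu)$ and substitute $z=\eta y$. Then $x-1$ is proportional to $(1-y)/y$, and the measure $z^{(k+1)/2}(x-1)^{-1/2}dx$ becomes a multiple of $y^{k/2-1}(1-y)^{-1/2}dy$ on $(0,1)$. Hence $f'(k)$ has the sign of
\[ \frac{k-1}{k\eta}-\ev\,\frac{\log(1/(\eta W))}{1-\eta W},\qquad W\sim\mathrm{Beta}(k/2,1/2). \]
The logarithmic mean of $1$ and $z$ is at least their geometric mean, so $\log(1/z)/(1-z)\leq z^{-1/2}$. The expectation is therefore at most
\[ \eta^{-1/2}(\ev W^{-1})^{1/2}=\eta^{-1/2}\Bigl(\frac{k-1}{k-2}\Bigr)^{1/2}. \]
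Conclude that $f'(k)\geq0$ if $\eta\leq(k-1)(k-2)/k^2$, which is the same as $R\geq3-2/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Represent $U$ as $\Sigma^{1/2}\xi$ with $\xi$ standard normal. Put
\[ b=\Sigma^{1/2}a,\qquad G=t^2\Sigma^{1/2}B\Sigma^{1/2},\qquad\tau_j=t^2/\kappa_j. \]
Because $\Sigma^{1/2}$ is block diagonal, it maps a vector with at most $j$ nonzero entries to a $j$-sparse vector. By \eqref{eq:kappa}, all $j\times j$ principal submatrices of $G-\tau_jbb'$ are positive semidefinite.

The event in the theorem is $\{\xi'M\xi<0\}$ with $M=G-bb'$. It is empty if $M\succeq0$. Otherwise, multiply $\Sigma$ by a positive constant so that the smallest eigenvalue of $M$ is $-1$. This does not change the event. With independent standard normal variables $\xi_0,\xi_1,\dots$ and the notation of Lemma~\ref{l:coef}, \eqref{eq:craig} gives
\[ P(\xi'M\xi<0)=P\Bigl(\xi_0^2>\sum_{i\geq1}\mu_i\xi_i^2\Bigr)=\frac2\pi\int_0^{\pi/2}m(1/\sin^2\vartheta)^{-1/2}d\vartheta. \]
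By Lemma~\ref{l:coef}, there is an $s\geq1$ with $m_j\geq\prod_{i\leq j}(1-s+s\tau_i)_+$ for all $j$. The right-hand side is therefore at most $\Psi(t)$. If $c_\alpha$ is finite, the coverage statement follows by letting $t\downarrow c_\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:student}]
Rescale so that $\rho=1$. By monotonicity of $\Psi$, we may assume equality in \eqref{eq:student} and set $\kappa_j=\infty$ for $j\geq\nu+1$. Define
\[ R=\frac{(\nu+1)t^2}{\nu+t^2},\qquad\mu=s\Bigl(1+\frac{t^2}{\nu}\Bigr)-1,\qquad k=R\Bigl(1+\frac1\mu\Bigr). \]
As $s$ ranges over $[1,\infty)$, $k$ ranges over $(R,\nu+1]$. The value $s=1$ corresponds to $k=\nu+1$ and $\mu=t^2/\nu$. For all $i\geq1$,
\[ (1-s+st^2/\kappa_i)_+=\mu\,(k-i)_+/i. \]
With $y=\mu/\sin^2\vartheta$, the expression in the large parentheses in \eqref{eq:psi} is thus $\sum_{0\leq j<k}\binom{k-1}{j}y^j$. The first omitted binomial coefficient is nonpositive. By Taylor's theorem with Lagrange remainder, the sum is at least $(1+y)^{k-1}$.

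In case (i), $t^2\geq\nu^2=\kappa_\nu$, so the factors with $i\leq\nu$ are nondecreasing in $s$ and the others are zero. The supremum in \eqref{eq:psi} is attained at $s=1$, and the claim follows from \eqref{eq:craigt}.

In case (ii), the condition on $t$ is equivalent to $R\geq3-2/(\nu+1)$, which exceeds $2$. Since $\mu=R/(k-R)$, Lemma~\ref{l:mono} and \eqref{eq:craigt} give
\[ \Psi(t)\leq\sup_{R<k\leq\nu+1}f(k)=f(\nu+1)=P(|\mathsf{t}_\nu|>t). \]

For the last assertion, apply $1+xy\leq(1+y)^x$, valid for $x\geq1$ and $y\geq0$, in \eqref{eq:craigt}. By \eqref{eq:craig}, this yields the inequality of Wallace (1959),
\[ P(|\mathsf{t}_\nu|>t)\geq P\bigl(\xi^2>\nu\log(1+t^2/\nu)\bigr). \]
Because $\alpha\leq.083<P(\xi^2>3)$, it follows that
\[ t_{\nu,\alpha}^2\geq\nu(e^{3/\nu}-1)\geq3+\frac{9}{2\nu}+\frac{9}{2\nu^2}. \]
The right-hand side exceeds $\nu^2$ for $\nu\in\{1,2\}$ and is at least $3+4/(\nu-1)$ for $\nu\geq3$.
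\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:large}]
We have $Z'BZ>0$ almost surely, so $|\hat\beta-\beta|/\hat V^{1/2}$ converges in distribution to $T=|a'Z|/(Z'BZ)^{1/2}$. The matrix $aa'-t^2B$ is nonzero for every $t$, so $T$ has no atoms. Let $c>0$ be the smallest number with $P(T>c)\leq\alpha$, and take $0<t<c$.

By Fatou's lemma, $P((\tilde a'Z)^2>t^2Z'\tilde BZ)>\alpha$ for all $(\tilde a,\tilde B)$ near $(a,B)$. For such pairs with $\tilde B\succeq0$, Theorem~\ref{t:main} implies $c_\alpha(\tilde a,\tilde B)\geq t$. Hence $c_\alpha(a_n,B_n)\geq t$ with probability tending to one, and the limit superior in the corollary is at most $P(T\geq t)$. Let $t\uparrow c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tail}]
The $j$-sparse vectors form a finite union of subspaces. Therefore $\kappa_j=\infty$ if and only if some $j$-sparse $u$ has $a'u=1$ and $Bu=0$. Taking $u=X\delta$ with $\delta$ from \eqref{eq:d} shows that $\kappa_d=\infty$, so $\nu\leq d-1$.

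For the upper bound in (ii), note that $1-s+st^2/\kappa_i\geq t^2/\kappa_i$ for $i\leq\nu$ and $s\geq1$. Keep only the term $j=\nu$ in \eqref{eq:psi} and use $\sin\vartheta\leq1$.

For the lower bounds, take a $(\nu+1)$-sparse $u$ with $a'u=1$ and $Bu=0$. It has exactly $\nu+1$ nonzero blocks. On these blocks let $U_k=\xi_ku_k$ with independent standard normal $\xi_k$, and let $U_k=0$ elsewhere. If $\nu=0$, then $\hat V=0$ and $a'U\neq0$ almost surely, which proves (i).

If $\nu\geq1$, let $\bar\xi$ be the mean of the $\xi_k$ and $Q^2=\sum_k(\xi_k-\bar\xi)^2$. The norm of $U-\bar\xi u$ is at most $|u|Q$. Hence $|a'U-\bar\xi|\leq KQ$ and $\hat V^{1/2}\leq KQ$ for a constant $K>0$. The rejection probability is at least
\[ P\bigl(|\bar\xi|>K(1+t)Q\bigr)=P\bigl(|\mathsf{t}_\nu|>K(1+t)\sqrt{\nu(\nu+1)}\bigr), \]
which is at least $Ct^{-\nu}$ for $t\geq\kappa_\nu^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
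Put $x=X\delta$. The integral in (i) is the expectation of $\varphi$ under $\mathrm{N}(X\theta,\Omega_1)$, where $\Omega_1=\Sigma+\sigma^2xx'$. Because $x$ has $d$ nonzero blocks, the Cauchy-Schwarz inequality gives
\[ \Omega_0:=\Sigma+d\sigma^2\diag(x_1x_1',\dots,x_qx_q')\succeq\Omega_1. \]
The density of $\mathrm{N}(X\theta,\Omega_1)$ is therefore at most $(\det\Omega_0/\det\Omega_1)^{1/2}$ times that of $\mathrm{N}(X\theta,\Omega_0)$, which is a null distribution. Apply the inequality of arithmetic and geometric means to the $d$ nontrivial factors in
\[ \frac{\det\Omega_0}{\det\Omega_1}=\frac{\prod_k(1+d\sigma^2x_k'\Sigma_k^{-1}x_k)}{1+\sigma^2\mathcal{I}} \]
to bound this ratio by $(1+\sigma^2\mathcal{I})^{d-1}$. This proves (i).

For (ii), let $\Lambda$ be the supremum of the expected length and put $g(\beta,\beta_0)=P_{\beta\delta,\Sigma}(\beta_0\in\mathcal{C})$. As in Pratt (1961), Fubini's theorem gives $\int g(\beta,\beta_0)\,d\beta_0\leq\Lambda$. Choose any $\sigma>0$ with $\alpha(1+\sigma^2\mathcal{I})^{(d-1)/2}\leq1/2$. After a translation, (i) applies to the test $1\{\beta_0\notin\mathcal{C}\}$ and yields
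\[ \int g(\beta,\beta_0)\,e^{-(\beta-\beta_0)^2/(2\sigma^2)}d\beta\geq\sigma\sqrt{\pi/2}. \]
Integrate over $|\beta_0|\leq K$. The region $|\beta|\leq K$ contributes at most $2K\Lambda$, and the region $|\beta|>K$ contributes at most $2\sigma^2$. Divide by $2K$ and let $K\to\infty$ to obtain $\Lambda\geq\sigma\sqrt{\pi/2}$. If $d\geq2$, take the largest permitted $\sigma$. If $d=1$, every $\sigma$ is permitted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Suppose $u$ is $(d-1)$-sparse and $\hat V_*$ vanishes at $Y=u$. Let $\tilde\theta=\Gamma^{-1}X'u$. The second sum in \eqref{eq:vstar} forces $X_k'(u_k-X_k\tilde\theta)=0$ for every $k$. Hence $X_k\tilde\theta=0$ whenever $u_k=0$. By \eqref{eq:d}, $a'u=\ell'\tilde\theta=0$, and so $\kappa_{d-1}<\infty$. Theorem~\ref{t:tail}(ii) now gives $c_\alpha\leq\kappa_{d-1}^{1/2}\alpha^{-1/(d-1)}$. Part (i) follows from Jensen's inequality.

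For (ii), define
\[ g=\Gamma^{-1/2}\ell,\qquad A_k=\Gamma^{-1/2}X_k'X_k\Gamma^{-1/2},\qquad Z_k=\Gamma^{-1/2}X_k'U_k. \]
Let $Z=\sum_kZ_k$ and $R_k=Z_k-A_kZ$. Then $\sum_kA_k=I$, $hI\succeq A_k\succeq0$, $h\leq1$, and
\[ \hat\beta-\beta=g'Z,\qquad\hat V_*=\sum_k\bigl((g'R_k)^2+h|g|^2|R_k|^2\bigr),\qquad\epsilon=\frac{h|g|^2\ev|Z|^2}{\ev(g'Z)^2}. \]
In particular, $h\leq\epsilon\to0$.

Suppose the errors vanish outside a set $S$ of $j<1/h$ clusters, and let a subscript $S$ denote summation over $S$. Then $R_S=(I-A_S)Z$, so $|Z|\leq|R_S|/(1-jh)$ and
\[ |g'Z|\leq|g'R_S|+\frac{jh}{1-jh}|g||R_S|. \]
Two applications of the Cauchy-Schwarz inequality give
\[ \kappa_j\leq j\Bigl(1+\frac{j^2h}{(1-jh)^2}\Bigr). \]
For each fixed integer $\nu$ and $\rho>1$, \eqref{eq:student} therefore holds eventually. By Corollary~\ref{c:student}, $\limsup c_\alpha\leq\rho^{1/2}t_{\nu,\alpha}$. Let $\rho\downarrow1$ and $\nu\to\infty$ to conclude that $\limsup c_\alpha\leq z_\alpha$.

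Finally, $\sum_k|A_kZ|^2\leq h|Z|^2$. By independence, $\sum_k\ev(g'Z_k)^2=\var\hat\beta$ and $\sum_k\ev|Z_k|^2=\ev|Z|^2$. Minkowski's inequality yields
\[ \ev\hat V_*\leq\bigl((1+\sqrt\epsilon)^2+4\epsilon\bigr)\var\hat\beta, \]
and Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sym}]
Part (i) combines Lemma~\ref{l:coef} with an average over submatrices, as in Avron and Boutsidis (2013), and a count of sign vectors, as in Odlyzko (1988). By symmetry and conditioning, we may assume $U_k=\xi_ku_k$ with fixed $u_k$ and independent uniform signs $\xi_k$. Put $t^2=q^2\kappa_j$ and $\tau_i=t^2/\kappa_i$. Write $a'U=b'\xi$ and $t^2U'BU=\xi'G\xi$. As in the proof of Theorem~\ref{t:main}, either $M=G-bb'\succeq0$ and the event is empty, or Lemma~\ref{l:coef} applies with $N=q$ after rescaling. Since $\tau_i\geq q^2\geq1$ for $i\leq j$, the lemma gives $m_j\geq q^2m_{j-1}>0$.

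Let $v_0$ be a unit eigenvector of $M$ for the eigenvalue $-1$, and put $H=M+v_0v_0'\succeq0$. The sum of the $i\times i$ principal minors of $H$ is $m_i$. Summing over the principal submatrices $H_S$ of order $j$ gives
\[ \sum_S\trace(\operatorname{adj}H_S)=(q-j+1)m_{j-1}\leq\frac{m_j}{q}=\frac1q\sum_S\det H_S. \]
All terms are nonnegative and $m_j>0$. Hence some $H_S$ is nonsingular with $\trace H_S^{-1}\leq1/q$, which implies $H_S\succeq qI$.

If $\xi'M\xi<0$, then $\xi'H\xi<(v_0'\xi)^2\leq q$. Suppose two distinct sign vectors with this property agree outside $S$, and let $y$ be half their difference. The triangle inequality gives $y'Hy<q$, whereas $y'Hy\geq q|y|^2\geq q$. This is a contradiction, so at most $2^{q-j}$ sign vectors lie in the event.

For (ii), write any alternative as $\theta+\beta\delta$ with $\ell'\theta=0$. With independent uniform signs $\xi_k$, the errors $U_k+\xi_k\beta X_k\delta$ are again independent and symmetric. Combine them with the null parameter $\theta$. With probability $2^{-d}$ each, the signs on the $d$ nonzero blocks of $X\delta$ are all $+1$ or all $-1$. The data then follow the alternative $\theta+\beta\delta$ or $\theta-\beta\delta$ with errors $U$. Consequently,
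\[ \ev_{\theta+\beta\delta}\,\varphi+\ev_{\theta-\beta\delta}\,\varphi\leq2^d\alpha. \]
This proves (ii) and the necessity in (iii).

For sufficiency, $2^{1-d}\leq\alpha<1$ implies $d\geq2$. The estimator $\hat V_*$ has $\kappa_{d-1}<\infty$ by the first paragraph of the preceding proof. Reject if $\hat\beta^2>q^2\kappa_{d-1}\hat V_*$. By (i), this test has level $2^{1-d}$. Its power tends to one as $|\beta|\to\infty$ because the distribution of $(\hat\beta-\beta,\hat V_*)$ does not depend on $\theta$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} Avron, H. and C. Boutsidis (2013). Faster subset selection for matrices and applications. \emph{SIAM Journal on Matrix Analysis and Applications} 34, 1464--1499.
\bibitem{Ba} Bakirov, N. K. (1998). Nonhomogeneous samples in the Behrens-Fisher problem. \emph{Journal of Mathematical Sciences} 89, 1460--1467.
\bibitem{BS} Bakirov, N. K. and G. J. Sz\'ekely (2006). Student's $t$-test for Gaussian scale mixtures. \emph{Journal of Mathematical Sciences} 139, 6497--6505.
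\bibitem{BM} Bell, R. M. and D. F. McCaffrey (2002). Bias reduction in standard errors for linear regression with multi-stage samples. \emph{Survey Methodology} 28, 169--181.
\bibitem{BCH} Bester, C. A., T. G. Conley, and C. B. Hansen (2011). Inference with dependent data using cluster covariance estimators. \emph{Journal of Econometrics} 165, 137--151.
\bibitem{BDSS} Blekherman, G., S. S. Dey, K. Shu, and S. Sun (2022). Hyperbolic relaxation of $k$-locally positive semidefinite matrices. \emph{SIAM Journal on Optimization} 32, 470--490.
\bibitem{CRS} Canay, I. A., J. P. Romano, and A. M. Shaikh (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.
\bibitem{CSS} Canay, I. A., A. Santos, and A. M. Shaikh (2021). The wild bootstrap with a ``small'' number of ``large'' clusters. \emph{Review of Economics and Statistics} 103, 346--363.
\bibitem{Car} Carter, A. V., K. T. Schnepel, and D. G. Steigerwald (2017). Asymptotic behavior of a $t$-test robust to cluster heterogeneity. \emph{Review of Economics and Statistics} 99, 698--709.
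\bibitem{Cr} Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proceedings of IEEE MILCOM}, 571--575.
\bibitem{DL} Donald, S. G. and K. Lang (2007). Inference with difference-in-differences and other panel data. \emph{Review of Economics and Statistics} 89, 221--233.
\bibitem{Ha} Hagemann, A. (2019a). Placebo inference on treatment effects when the number of clusters is small. \emph{Journal of Econometrics} 213, 190--209. arXiv:1803.02764.
\bibitem{Hb} Hagemann, A. (2019b). Permutation inference with a finite number of heterogeneous clusters. arXiv:1907.01049.
\bibitem{Han} Hansen, B. E. (2024). Jackknife standard errors for clustered regression. Working paper, University of Wisconsin.
\bibitem{IMa} Ibragimov, R. and U. K. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business \& Economic Statistics} 28, 453--468.
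\bibitem{IMb} Ibragimov, R. and U. K. M\"uller (2016). Inference with few heterogeneous clusters. \emph{Review of Economics and Statistics} 98, 83--96.
\bibitem{IK} Imbens, G. W. and M. Koles\'ar (2016). Robust standard errors in small samples: Some practical advice. \emph{Review of Economics and Statistics} 98, 701--712.
\bibitem{KS} Kojevnikov, D. and K. Song (2023). Some impossibility results for inference with cluster dependence with large clusters. arXiv:2109.03971.
\bibitem{Od} Odlyzko, A. M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. \emph{Journal of Combinatorial Theory, Series A} 47, 124--133.
\bibitem{PP} P\"otscher, B. M. and D. Preinerstorfer (2025). Valid heteroskedasticity robust testing. \emph{Econometric Theory} 41, 249--301.
\bibitem{Pr} Pratt, J. W. (1961). Length of confidence intervals. \emph{Journal of the American Statistical Association} 56, 549--567.
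\bibitem{Wa} Wallace, D. L. (1959). Bounds on normal approximations to Student's and the chi-square distributions. \emph{Annals of Mathematical Statistics} 30, 1121--1130.
\end{thebibliography}

\end{document}
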